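# HOW SLOWLY CAN THE EXTREMAL INDEX OF A METROPOLIS CHAIN VANISH?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a long-tailed target, the random walk Metropolis algorithm has extremal index zero whatever the proposal. We determine how slowly the index can approach zero as the level rises. The targets are densities $\exp\{-U(|x|)\}$ on the half-line or on $\mathbb R^d$, where $U$ is non-decreasing and, ultimately, $U'$ decreases strictly to zero and $uU'(u)$ is non-decreasing. Extremes are those of the norm of the stationary chain. A series test decides which monotone lower bounds on the finite-level index some proposal can achieve. We also find the asymptotics, constant included, of the largest index that one proposal can guarantee at all levels up to a given one. The method extends to convergence in total variation: for Weibull tails of shape less than one, the rate $\exp\{-n/(\log\log n)^p\}$ is attainable if and only if $p>1$.

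**Keywords.** Extremal index; Heavy tails; Random walk Metropolis; Subgeometric ergodicity.

## 1 Introduction

An independent sample of size $n$ exceeds the $(1-1/n)$-quantile $u_n$ of its distribution with probability close to $1-\mathrm e^{-1}$. A Markov chain may do much worse. If $M_n$ is the maximum of $n$ consecutive values of a stationary chain, the loss is measured by
$$\theta_n=-\log\Pr[M_n\le u_n],$$
which converges to the extremal index when the latter exists. By a union bound, the chain needs a time of order at least $n/\theta_n$ to reach $u_n$.

Roberts, Rosenthal, Segers and Sousa (2006) studied this limit for the random walk Metropolis algorithm on the line. By their Theorem 5.1 it equals $1/2$ for superexponential tails, under a drift condition. By their Theorem 3.1 it equals zero for long tails, for every proposal. The second result gives no rate, so it leaves open how much a well-chosen proposal can recover. We answer this question for the regular long tails described in the abstract.

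The obstruction is that steps of a given size are useful only over a limited range of levels. For widely separated high levels, the probabilities $\Pr[M_n>u_n]$ add up to at most about $1/2$, whatever the proposal. Thus the value which a light-tailed target enjoys at every level becomes a total, to be shared between levels. This leads to an exact test for whether a non-increasing sequence $\varepsilon_n$ is an eventual lower bound on $\theta_n$ for some proposal $q$. We also obtain the exact asymptotics of
$$\Theta(N)=\sup_q\ \min_{2\le n\le N}\theta_n .$$
Three special cases are shown below. The constant $\kappa$ is given by (5.1).

| Tail of the density | $\theta_n\ge\varepsilon_n$ is achievable iff | $\Theta(N)\sim$ |
|---|---|---|
| $\lvert x\rvert^{-d-\alpha}$ | $\sum \varepsilon_n/n<\infty$ | $\alpha\kappa/\log N$ |
| $\exp\{-(\log\lvert x\rvert)^2/2\}$ | $\sum \varepsilon_n/(n\sqrt{\log n}\,\log\log n)<\infty$ | $\log\log N/(4\sqrt{2\log N})$ |
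| $\exp(-\lvert x\rvert^\beta)$, $0<\beta<1$ | $\sum \varepsilon_n/(n\log n\log\log n)<\infty$ | $\lvert\log(1-\beta)\rvert/(2\log\log\log N)$ |

The closest later work on extremes is Doukhan, Jakubowski and Lang (2015), who show that Metropolis chains with extremal index zero can still be described by phantom distribution functions. We know of no earlier rate for $\theta_n$ that is valid for all proposals.

More is known about convergence to equilibrium. Geometric ergodicity requires an exponential moment (Mengersen and Tweedie, 1996; Jarner and Tweedie, 2003). For Weibull tails and bounded increments, Douc *et al.* (2004) obtain rates of the form $\exp(-cn^{\beta/(2-\beta)})$. Jarner and Roberts (2007) show that heavy-tailed proposals improve polynomial rates. Andrieu *et al.* (2023) and Brešar *et al.* (2025) develop lower bounds for a given chain, and Kamatani (2014) bounds what any proposal can achieve as the dimension grows. Our proposals are Gaussian with a random step size, a device analysed by Grazzi *et al.* (2026). The idea of spreading step sizes evenly over logarithmic scales is familiar from search problems (Kleinberg, 2000; Dietzfelbinger *et al.*, 2010).

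Section 2 fixes the setting and relates maxima to Dirichlet forms. Section 3 proves the bound valid for all proposals, and section 4 constructs proposals that match it. The exact constants are found in section 5. Section 6 treats rates of convergence.

## 2 Preliminaries

**Targets.** The state space $\mathcal X$ is either $\mathbb R^d$ or $[0,\infty)$, with $d=1$ in the second case. The following is assumed throughout.

**(A)** The target density is $\pi(x)=\exp\{-U(|x|)\}$ on $\mathcal X$, with $U$ continuous and non-decreasing on $[0,\infty)$. On a neighbourhood of infinity, $U$ is continuously differentiable, $U'$ decreases strictly to zero, and $H(u)=uU'(u)$ is non-decreasing.

Student densities satisfy (A), and so do radially decreasing densities with the tails in the table. Integrability forces $H$ to exceed $d$ eventually. So either $H(u)\to\infty$, or $H(u)\to d+\alpha$ with $0<\alpha<\infty$. Fix $R_0\ge2$ such that the conditions hold on $[R_0,\infty)$ and $a:=H(R_0)-d>0$. The letters $c,C$ denote positive constants which, unless otherwise indicated, depend only on the target and $R_0$.

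Put $\bar F(u)=\pi(|x|>u)$ and $\ell(u)=1/U'(u)=u/H(u)$. Thus $\ell(u)<u$ is the distance over which the density changes appreciably at level $u$. We have
$$\bar F(\lambda u)\le\lambda^{d-H(u)}\bar F(u)\le\lambda^{-a}\bar F(u),\qquad u\ge R_0,\ \lambda\ge1,\tag{2.1}$$
$$\bar F(u-t)\le \mathrm e^{2t/\ell(u)}\bar F(u),\qquad u\ge2R_0,\ 0\le t\le u/2.\tag{2.2}$$
The first follows by dilating the variable of integration. The second follows by translating the radius, since $U'(u/2)\le2/\ell(u)$.

Define levels $R_j$ and their counting function by
$$\ell(R_{j+1})=R_j,\qquad J(u)=\#\{j\ge1:R_j\le u\}.$$
Note that $R_{j+1}/R_j=H(R_{j+1})\ge d+a>1$.

LEMMA 2.1. *Suppose $H\to\infty$. If $v_k\to\infty$ and $\ell(v_{k+1})=Bv_k$ for a fixed $B>0$, then $J(v_k)\sim k$.*

*Proof.* The map $s\mapsto\log\ell(\mathrm e^s)=s-\log H(\mathrm e^s)$ is increasing and 1-Lipschitz. For fixed $m$ and large $k$, the $m$-fold iterate $\ell^m$ therefore satisfies
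$$|\log\ell^m(v_{k+m})-\log v_k|\le m|\log B|.$$
Now $J(\ell(u))=J(u)-1$ for large $u$, and $R_{j+1}/R_j\to\infty$. Hence $|J(v_{k+m})-m-J(v_k)|\le1$ for large $k$. All limit points of $J(v_k)/k$ thus lie within $1/m$ of 1, and $m$ is arbitrary. □

**The algorithm.** A *proposal* is any probability density $q$ on $\mathbb R^d$ with $q(z)=q(-z)$. From $x$, the chain draws $Z\sim q$ and moves to $x+Z$ with probability $\min\{1,\pi(x+Z)/\pi(x)\}$, where $\pi=0$ outside $\mathcal X$. Otherwise it stays at $x$. Let $P$ be its kernel and $\{X_n\}$ its stationary version.

For $n\ge2$, let $\bar F(u_n)=1/n$ and put
$$M_n=\max_{1\le i\le n}|X_i|,\qquad p_n=\Pr[M_n>u_n]=1-\mathrm e^{-\theta_n}.$$
On the half-line this is the maximum considered by Roberts *et al.* (2006). Always $\theta_n\ge p_n\ge1/n$, and $\theta_n/p_n\to1$ as $p_n\to0$. Write
$$n(u)=\min\{n\ge2:u_n\ge u\},\qquad n_j=n(R_j).$$

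The kernel $P$ is self-adjoint on $L^2(\pi)$. As $\pi$ is radially non-increasing, its Dirichlet form is
$$\mathcal E_q(f)=\langle f,(I-P)f\rangle=\iint_{|y|<|x|}\pi(x)q(y-x)\{f(x)-f(y)\}^2\,\mathrm dy\,\mathrm dx,$$
where $x,y$ range over $\mathcal X$. By symmetry of $q$ we have $\mathcal E_q(f)=\int q(z)D_z(f)\,\mathrm dz$, with
$$D_z(f)=\frac12\sum_\pm\int\mathbf 1\{x\pm z\in\mathcal X,\ |x\pm z|<|x|\}\,\{f(x)-f(x\pm z)\}^2\pi(x)\,\mathrm dx.\tag{2.3}$$
We write $\varphi_\sigma$ for the $N(0,\sigma^2I)$ density and $\mathcal E_\sigma$ for its form. Finally, let
$$V_R(f)=\min_m\int_{|x|\le R}(f-m)^2\,\mathrm d\pi .$$
Inequalities between these forms are understood to hold for all bounded measurable $f$.

**Maxima and Dirichlet forms.** The next lemma is a variant of the classical variational principles for hitting times; compare Aldous and Fill (2002, Chapter 3).

LEMMA 2.2. *(i) If $0\le g\le1$ and $g=1$ on $\{|x|>u\}$, then*
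$$p_{n(u)}\le2\pi(g)+\mathcal E_q(g)/\bar F(u).$$

*(ii) There is a function $0\le h\le1$, equal to 1 on $\{|x|>u_n\}$, such that*
$$p_n\ge\pi(h^2)+(n-1)\mathcal E_q(h).$$

*(iii) If $\gamma V_R\le\mathcal E_q$ with $\gamma>0$ and $R>u_n$, then*
$$\frac1{p_n}\le2+\frac1{\gamma(1-1/n)\{1-n\bar F(R)\}}.$$

*Proof.* (i) Put $n=n(u)$, so that $(n-1)\bar F(u)\le1$. Let $f=1-g$, and let $K$ be $P$ restricted to $\{|x|\le u\}$. This is a self-adjoint contraction which preserves positivity. Since $\lambda^{n-1}\ge1-(n-1)(1-\lambda)$ on $[-1,1]$,
$$1-p_n\ge\langle1,K^{n-1}1\rangle\ge\langle f,K^{n-1}f\rangle\ge\pi(f^2)-(n-1)\mathcal E_q(g).$$
It remains to note that $\pi(f^2)\ge1-2\pi(g)$.

(ii) Let $T=\min\{k\ge0:|X_k|>u_n\}$, $s=1-1/n$ and $h(x)=\mathrm E_x[s^T]$. The function $(I-sP)h$ is supported on $\{|x|>u_n\}$, where $h=1$. Hence
$$\pi(h^2)+(n-1)\mathcal E_q(h)=n\langle h,(I-sP)h\rangle=n\langle1,(I-sP)h\rangle=\pi(h).$$
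Also $\pi(h)=\Pr[T<G]$, where $G$ is independent of the chain and geometric on $\{1,2,\dots\}$ with mean $n$. By stationarity, $\Pr[T=k]$ is non-increasing, so $k\mapsto\Pr[T<k]$ is concave. Jensen's inequality gives $\Pr[T<G]\le\Pr[T<n]=p_n$.

(iii) Let $m$ be the mean of $h$ under $\pi$ conditioned on $\{|x|\le R\}$. Then $\pi(h^2)\ge m^2/2$ and $V_R(h)\ge(1-m)^2\{1/n-\bar F(R)\}$. Insert these bounds in (ii) and minimize over $m$. □

## 3 Metropolis chains with arbitrary proposals

At level $u$, a step much shorter than $\ell(u)$ achieves little, and a step much longer than $u$ is almost always rejected. Of the remaining steps, at most half lead inwards. Levels with disjoint windows $[\ell(u),u]$ must therefore compete for the mass of $q$.

THEOREM 3.1. *Let $A\ge1$, and let $v_1,v_2,\ldots\ge2R_0$ satisfy $\ell(v_{k+1})\ge Av_k$. Then, for every proposal,*
$$\sum_{k\ge1}p_{n(v_k)}\le\frac12+C\{\bar F(v_1)+A^{-a/2}+A^{-1/3}\}.$$
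*In particular, $\sup_q\sum_jp_{n_j}<\infty$.*

*Proof.* Put $\delta=A^{-1/3}/2$ and $t_k=v_k-\delta\ell(v_k)\ge v_k/2$. Let $g_k$ equal 0 for $|x|\le t_k$ and 1 for $|x|\ge v_k$, and be linear in $|x|$ in between. By (2.2),
$$\pi(g_k)\le\bar F(t_k)\le\mathrm e^{2\delta}\bar F(v_k).$$

Consider (2.3) with $f=g_k$. For each $x$, at most one sign contributes, by convexity of the norm. A contribution also requires $|x|>t_k$ and $|x|>|z|/2$. Using (2.1),
$$D_z(g_k)\le\tfrac12\bar F(\max\{t_k,|z|/2\})\min\Big\{1,\frac{|z|^2}{\delta^2\ell(v_k)^2}\Big\}\le\tfrac12\mathrm e^{2\delta}\bar F(v_k)\,w_k(z),$$
where
$$w_k(z)=\min\Big\{1,\ \frac{|z|^2}{\delta^2\ell(v_k)^2},\ \Big(\frac{2v_k}{|z|}\Big)^a\Big\}.$$

With $b=d+a>1$ we have $v_{k+1}\ge bv_k$. Given $z\neq0$, let $k$ be the first index with $|z|\le\sqrt A\,v_k$. For $i<k$,
$$w_i(z)\le(2/\sqrt A)^ab^{-a(k-1-i)}.$$
For $i>k$ we have $\ell(v_i)\ge Av_{i-1}\ge\sqrt A\,b^{i-1-k}|z|$, so
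$$w_i(z)\le\delta^{-2}A^{-1}b^{-2(i-1-k)}.$$
Hence $\sum_iw_i(z)\le1+C(A^{-a/2}+A^{-1/3})$. Integration against $q$ yields
$$\sum_k\frac{\mathcal E_q(g_k)}{\bar F(v_k)}\le\frac12+C(A^{-a/2}+A^{-1/3}).\tag{3.1}$$
By (2.1), $\sum_k\pi(g_k)\le C\bar F(v_1)$. Lemma 2.2(i) now gives the first claim. For the second, take $A=1$ and use those $R_j$ which exceed $2R_0$. □

## 4 Metropolis chains with slowly vanishing extremal index

We now show that one step size per window is enough. The two lemmas below are inequalities of Hardy type, one for each behaviour of $H$. The constant 2 in the first will be needed in section 5.

LEMMA 4.1. *Suppose $H\to\infty$, and let $\varepsilon>0$. There are radii $v_k$ with $v_{k+1}\ge2v_k$ and $J(v_k)\sim k$, scales $\sigma_k\ge1$, and a constant $C_\varepsilon$ such that*
$$V_{v_{L+1}}\le C_\varepsilon\mathcal E_{\sigma_0}+(2+\varepsilon)\sum_{k=1}^L\mathcal E_{\sigma_k},\qquad L\ge1.$$

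*Proof.* Let $A$ be large. Choose $v_1\ge2R_0A^3$ with $H(v_1)\ge2A^3$, and set
$$\ell(v_{k+1})=v_k/A^3,\qquad\sigma_k=v_k/A\quad(k\ge1),\qquad\sigma_0=1.$$
Since $\ell(2v_k)\le v_k/A^3$, we have $v_{k+1}\ge2v_k$. Lemma 2.1 gives $J(v_k)\sim k$.

Let $S_0=\{|x|\le v_1\}$ and $S_k=\{v_k<|x|\le v_{k+1}\}$. Subtract a constant from $f$ so that $\int_{S_0}f\,\mathrm d\pi=0$, and put $I_k=\int_{S_k}f^2\,\mathrm d\pi$. Both $\pi$ and $\varphi_1$ are bounded away from zero and infinity on the relevant bounded sets, so $I_0\le C_A\mathcal E_{\sigma_0}(f)$.

For $x\in S_k$ with $k\ge1$, let
$$Y(x)=\{y\in\mathcal X:|x|/2<|y|<|x|-\sigma_k/A\}\subset S_{k-1}\cup S_k .$$
Since $U'$ decreases and $\ell(|x|)\le\sigma_k/A^2$, every $y\in Y(x)$ satisfies $\pi(x)\le\mathrm e^{-A}\pi(y)$.

Write $y=x+\sigma_k\xi$, and let $\xi_1$ be the component of $\xi$ along $x$. As $|x|\ge A\sigma_k$,
$$\xi_1\le(|y|-|x|)/\sigma_k\le\xi_1+|\xi|^2/(2A).$$
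So $y\in Y(x)$ whenever $-A/2<\xi_1<-(1+|\xi|^2/2)/A$. For standard normal $\xi$, the probability $b_A$ of this event tends to $1/2$ as $A\to\infty$.

Restrict the integral defining $\mathcal E_{\sigma_k}(f)$ to $x\in S_k$ and $y\in Y(x)$, and use $(s-t)^2\ge(1-1/A)s^2-At^2$. This gives
$$\mathcal E_{\sigma_k}(f)\ge(1-1/A)b_AI_k-A\mathrm e^{-A}(I_{k-1}+I_k).$$
Summing over $k$,
$$\{(1-1/A)b_A-2A\mathrm e^{-A}\}\sum_{k=1}^LI_k\le I_0+\sum_{k=1}^L\mathcal E_{\sigma_k}(f).$$
For large $A$ the factor in braces exceeds $1/(2+\varepsilon)$. Since $V_{v_{L+1}}(f)\le\sum_{k=0}^LI_k$, the lemma follows. □

LEMMA 4.2. *If $H$ is bounded, then $V_R\le C\int_1^R\mathcal E_\sigma\,\mathrm d\sigma/\sigma$ for all $R\ge2$.*

*Proof.* This time let $S_0=\{|x|\le2R_0\}$ and $S_k=\{2^kR_0<|x|\le2^{k+1}R_0\}$. Centre $f$ on $S_0$ and define $I_k$ as before. Then $I_0\le C\mathcal E_\sigma(f)$ for $1\le\sigma\le2$.

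Let $k\ge1$ and $2^k\le\sigma\le2^{k+1}$. Since $H$ is bounded, $\pi$ varies by a bounded factor on each shell. Hence
$$\pi(y)/\pi(S_{k-1})\le C\varphi_\sigma(y-x),\qquad x\in S_k,\ y\in S_{k-1}.$$
By dilation, $\pi(S_k)\le2^{-a}\pi(S_{k-1})$. Apply Minkowski's inequality to $f(x)=f(y)+\{f(x)-f(y)\}$ under the measure $\pi(\mathrm dx)\pi(\mathrm dy)/\pi(S_{k-1})$ on $S_k\times S_{k-1}$. We obtain $I_k^{1/2}\le2^{-a/2}I_{k-1}^{1/2}+C\mathcal E_\sigma(f)^{1/2}$, and so, by convexity,
$$I_k\le2^{-a/2}I_{k-1}+C\mathcal E_\sigma(f).$$
Average over $\sigma$ with respect to $\mathrm d\sigma/\sigma$, and sum over $k\le L$, where $2^{L+1}\le R<2^{L+2}$. As $R_0\ge2$, the sets $S_0,\dots,S_L$ cover $\{|x|\le R\}$. □

LEMMA 4.3. *There are radii $v_k$, with $v_{k+1}\ge2v_k$ and $\liminf J(v_k)/k>0$, having the following property. For every positive, non-increasing, summable sequence $e_k$ there are a bounded mixture $q$ of the densities $\varphi_\sigma$ and numbers $\gamma_k\in(0,1]$ such that*
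$$\gamma_kV_{v_{k+2}}\le\mathcal E_q,\qquad\gamma_k/e_k\to\infty.$$

*Proof.* Both lemmas give an inequality $V_{v_{L+1}}\le C\sum_{k=0}^L\mathcal E_{q_k}$ with $C\ge1$. In Lemma 4.1, take $\varepsilon=1$ and $q_k=\varphi_{\sigma_k}$. In Lemma 4.2, take $v_k=2^k$ and let $q_k$ be the mixture of $\varphi_\sigma$ with $\log_2\sigma$ uniform on $[k,k+1]$.

Choose $t_i>0$ such that $\sum_k\min(e_k,t_i)\le2^{-i}$. Let $(m_k)_{k\ge0}$ be the probability vector with $m_{k+1}$ proportional to $\sum_i\min(e_k,t_i)$ for $k\ge1$, and with $m_0=m_1$. It is non-increasing, and $m_{k+1}/e_k\to\infty$. Take $q=\sum_km_kq_k$ and $\gamma_k=m_{k+1}/C$. □

THEOREM 4.4. *Let $\varepsilon_n$ be positive and non-increasing. There is a proposal with $\theta_n\ge\varepsilon_n$ for all large $n$ if and only if $\sum_j\varepsilon_{n_j}<\infty$.*

*Proof.* By Theorem 3.1, every proposal has $\sum_jp_{n_j}<\infty$, and hence $\theta_{n_j}\le2p_{n_j}$ for large $j$. So the condition is necessary.

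Conversely, take $v_k$ from Lemma 4.3 and put $e_k=\varepsilon_{n(v_k)}$. This sequence is summable because $v_k\ge R_{\lfloor ck\rfloor}$ for large $k$. Let $q$ be the resulting proposal. For large $n$, choose $k$ with $v_k\le u_n<v_{k+1}$. By (2.1), $n\bar F(v_{k+2})\le2^{-a}$. Lemma 2.2(iii) then gives $\theta_n\ge p_n\ge c\gamma_k\ge e_k\ge\varepsilon_n$. □

## 5 Metropolis chains with optimal proposals

We turn to $\Theta(N)$, in which the proposal may depend on $N$ but must serve all levels up to $u_N$. When $H\to\infty$, the windows $[\ell(u),u]$ are long on the logarithmic scale and their edges are negligible. It is then best to divide the total $1/2$ equally among them.

THEOREM 5.1. *If $H\to\infty$, then $\Theta(N)\sim1/\{2J(u_N)\}$.*

*Proof.* Fix $0<\varepsilon<1$. Choose $A$ and $v_1$ so large that the bound in Theorem 3.1 is at most $1/2+\varepsilon$, and let $\ell(v_{k+1})=Av_k$. By Lemma 2.1, the number of $k$ with $v_k\le u_N$ is asymptotic to $J(u_N)$. Each such $k$ has $n(v_k)\le N$. Hence, uniformly in $q$,
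$$\min_{2\le n\le N}p_n\le\{1/2+\varepsilon+o(1)\}/J(u_N).$$
The right side tends to zero, so the same bound holds for $\min\theta_n$.

For the lower bound, take $v_k$ and $\sigma_k$ from Lemma 4.1. Let $L$ be the first index with $v_L\ge u_N$, so that $L\sim J(u_N)$. Put
$$\gamma=\frac1{C_\varepsilon+(2+\varepsilon)L},\qquad q=\gamma\Big\{C_\varepsilon\varphi_{\sigma_0}+(2+\varepsilon)\sum_{k=1}^L\varphi_{\sigma_k}\Big\}.$$
Then $\gamma V_{v_{L+1}}\le\mathcal E_q$, and $N\bar F(v_{L+1})\le2^{d-H(u_N)}\to0$. By Lemma 2.2(iii), uniformly in $1/\varepsilon\le n\le N$,
$$p_n\ge\frac{1-\varepsilon-o(1)}{(2+\varepsilon)J(u_N)}.$$
For $n<1/\varepsilon$ we have $p_n\ge1/n>\varepsilon$. Let $N\to\infty$ and then $\varepsilon\to0$. □

Suppose now that $H\to d+\alpha<\infty$. The windows have bounded logarithmic length, and the constant comes from a scale-invariant limit problem. By dominated convergence,
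$$\pi_u(x):=\frac{u^d\pi(ux)}{\bar F(u)}\to\pi_*(x),\qquad u\to\infty,$$
locally uniformly on $\mathcal X\setminus\{0\}$. Here $\pi_*$ is the multiple of $|x|^{-d-\alpha}$ giving mass one to $\{|x|>1\}$. Moreover, for each $\delta>0$ and all large $u$, we have $\pi_u(x)\le C_\delta|x|^{-d-a}$ on $\{|x|\ge\delta\}$.

Let
$$q_*(z)=\int_0^\infty\varphi_\sigma(z)\frac{\mathrm d\sigma}\sigma=\frac{|z|^{-d}}{|\mathbb S^{d-1}|},$$
and let $\mathcal E_*$ be the Dirichlet form with $\pi_*,q_*$ in place of $\pi,q$. Define a measure on $(0,1)$ by
$$\mu(\mathrm dr)=\frac{r^{d-1}\,\mathrm dr}{1-r^2}\quad\text{if }\mathcal X=\mathbb R^d,\qquad\mu(\mathrm dr)=\frac{\mathrm dr}{2(1-r)}\quad\text{if }\mathcal X=[0,\infty).$$
With $\nu$ the centred Cauchy law of scale $\alpha/2$, put
$$\psi(t)=\int_0^1|1-r^{\alpha/2+\mathrm it}|^2\mu(\mathrm dr),\qquad\kappa=\exp\int\log\psi\,\mathrm d\nu.\tag{5.1}$$
Since $c\le\psi(t)\le C(1+t^2)$, we have $0<\kappa<\infty$.

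The next proof follows the Szegő–Kolmogorov argument of prediction theory. It uses three standard facts about a half-plane (Rudin, 1987, Chapter 19; Garnett, 1981, Chapter II).

- The Laplace transform maps $L^2$ of a half-line onto the Hardy space $\mathbb H^2$.
- For $\phi\in\mathbb H^2$, the function $\log|\phi|$ is at most the Poisson integral of its boundary values.
- A bounded positive boundary function with Poisson-integrable logarithm is the boundary modulus of a bounded analytic function, called outer, whose log-modulus equals that Poisson integral.

LEMMA 5.2. *If $g\in L^2(\pi_*)$ and $g=1$ on $\{|x|>1\}$, then $\mathcal E_*(g)\ge\kappa$. The value $\kappa$ is approached by such functions which are also radial, Lipschitz, $[0,1]$-valued and zero near the origin.*

*Proof.* On $\mathbb R^d$, averaging $g$ over the orthogonal group does not increase $\mathcal E_*$, by convexity. So let $g(x)=G(\log|x|)$.

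The image of $\pi_*$ under $x\mapsto\log|x|$ is $\alpha\mathrm e^{-\alpha s}\mathrm ds$. The image of $q_*(y-x)\,\mathrm dy$ on $\{|y|<|x|\}$ under $y\mapsto|y|/|x|$ is $\mu$. This is immediate on the half-line. On $\mathbb R^d$ it holds because the Poisson kernel $(1-r^2)|e-re'|^{-d}$ has average one over unit vectors $e'$, for each unit vector $e$. Thus, with $f(s)=\mathrm e^{-\alpha s/2}G(s)\in L^2(\mathbb R)$,
$$\mathcal E_*(g)=\alpha\iint\{f(s)-r^{\alpha/2}f(s+\log r)\}^2\,\mathrm ds\,\mu(\mathrm dr).$$
Since $G=1$ on $(0,\infty)$, Plancherel's theorem turns this into
$$\mathcal E_*(g)=\int|\Phi(\alpha/2+\mathrm it)|^2\psi(t)\,\nu(\mathrm dt),\qquad\Phi(\zeta)=1+\zeta\int_{-\infty}^0\mathrm e^{-\zeta s}G(s)\,\mathrm ds.$$

On the half-plane $\operatorname{Re}\zeta<\alpha/2$, the harmonic measure seen from 0 is $\nu$. We have $\Phi(\zeta)/(\alpha-\zeta)\in\mathbb H^2$ and $\int\log|\alpha-\zeta|\,\mathrm d\nu=\log\alpha$. Therefore $\int\log|\Phi|\,\mathrm d\nu\ge\log|\Phi(0)|=0$. By Jensen's inequality,
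$$\mathcal E_*(g)\ge\exp\int\log(|\Phi|^2\psi)\,\mathrm d\nu\ge\kappa.$$

Conversely, let $\Phi$ be the outer function with boundary modulus $(\kappa/\psi)^{1/2}$ and $\Phi(0)=1$. It is bounded, so $(\Phi-1)/\zeta\in\mathbb H^2$. Hence it comes from an admissible $G$ of energy $\kappa$. Passing to the real part does not increase the energy, so we may take $G$ real.

It remains to regularize $G$. Fix a smooth $G_0$ equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. The function $f_1=\mathrm e^{-\alpha s/2}(G-G_0)$ is supported in $(-\infty,0]$, and its norm $(\int|\hat f_1|^2\psi\,\mathrm dt)^{1/2}$ is finite. Mollifications of $f_1$ by kernels supported in $(-\infty,0)$ converge in this norm, by dominated convergence, and lie in the Sobolev space $W^{1,2}$. Smooth cut-offs of these converge in $W^{1,2}$, hence also in this norm. So $G$ is approximated in energy by smooth functions equal to 1 on $[0,\infty)$ and to 0 near $-\infty$. Truncating them to $[0,1]$ does not increase the energy. □

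THEOREM 5.3. *If $H\to d+\alpha<\infty$, then $\Theta(N)\sim\alpha\kappa/\log N$. This value is attained asymptotically by a Gaussian proposal whose log-scale $\log\sigma$ is uniform on $[0,\log L]$, where $L=u_N\log u_N$.*

*Proof.* The function $\bar F$ is regularly varying with index $-\alpha$, so $\log L\sim\log u_N\sim\alpha^{-1}\log N$.

*Upper bound.* Take a regular $g$ as in Lemma 5.2 with $\mathcal E_*(g)<\kappa+\varepsilon$. Put $g_u(x)=g(x/u)$ and $\Delta_u(z)=D_{uz}(g_u)/\bar F(u)$. Then $\Delta_u(z)$ is the expression (2.3) with $g,\pi_u$ in place of $f,\pi$. It is continuous and radial in $z$.

As $u\to\infty$, $\Delta_u(z)$ converges to the same expression with $\pi_*$. For large $u$ it is at most $C_g\min(|z|^2,|z|^{-a})$, because $g$ is Lipschitz, $g$ vanishes near the origin, and only $|x|>|z|/2$ contributes. Let $\Delta^R=\sup_{u\ge R}\Delta_u$. For every $z\ne0$,
$$\int_R^\infty\frac{D_z(g_u)}{\bar F(u)}\frac{\mathrm du}u\le\int_0^\infty\Delta^R(z/u)\frac{\mathrm du}u=\int\Delta^R(w)q_*(w)\,\mathrm dw.$$
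The right side does not depend on $z$. By dominated convergence it tends to $\mathcal E_*(g)$ as $R\to\infty$.

Also $\pi(g_u)\le C_gu^{-a}$. By Lemma 2.2(i), there is therefore an $R$ such that, for every proposal,
$$\int_R^\infty p_{n(u)}\frac{\mathrm du}u\le\kappa+2\varepsilon.$$
It follows that $\min_{2\le n\le N}p_n\le(\kappa+2\varepsilon)/\log(u_N/R)$ for large $N$, which gives the upper bound.

*Lower bound.* Use the stated proposal. If the bound fails, there are $N\to\infty$ and indices $n\le N$ along which $p_n\log L\to\kappa'<\kappa$. Since $p_n\ge1/n$, we have $n\to\infty$.

Put $u=u_n$ and take $h$ from Lemma 2.2(ii). Then
$$\pi(h^2)\to0,\qquad\int_1^L\mathcal E_\sigma(h)\frac{\mathrm d\sigma}\sigma\le\{\kappa'+o(1)\}\bar F(u).$$
The conditional mean $m$ of $h$ on $\{|x|\le L\}$ tends to zero. Let $h_N(x)=h(ux)-m$. Rescaling the last display gives
$$\iint_{|y|<|x|}\pi_u(x)\Big\{\int_{1/u}^{L/u}\varphi_\sigma(y-x)\frac{\mathrm d\sigma}\sigma\Big\}\{h_N(x)-h_N(y)\}^2\,\mathrm dy\,\mathrm dx\le\kappa'+o(1),$$
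and Lemma 4.2 gives
$$\int_{|x|\le L/u}h_N^2\,\pi_u\,\mathrm dx\le C.$$

Along a subsequence, $h_N$ converges weak-* in $L^\infty$ to a function $g$, and $g=1$ on $\{|x|>1\}$. Note that $1/u\to0$ and $L/u\to\infty$. Fix $B>1$ and restrict both integrals to $|x|,|y|,\sigma\in[1/B,B]$, where $\pi_u/\pi_*\to1$ uniformly. The restricted integrals with $\pi_*$ are continuous convex functionals on $L^2$ of the annulus, so they are weakly lower semicontinuous. Letting $N\to\infty$ and then $B\to\infty$, we find that $g\in L^2(\pi_*)$ and $\mathcal E_*(g)\le\kappa'$. This contradicts Lemma 5.2. □

EXAMPLE 5.4. We verify the table in section 1. Exactly $J(u_N)$ of the indices $n_j$, $j\geq1$, are at most $N$. By summation by parts, the test in Theorem 4.4 is equivalent to $\sum a_n\varepsilon_n<\infty$ for any non-negative weights with $\sum_{n\le N}a_n\asymp J(u_N)$. Put $s_j=\log R_j$.

For power tails, $s_j\asymp j$, so $J(u_N)\asymp\log N$.

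If ultimately $U(u)=(\log u)^2/2+\text{const}$, then $s_{j+1}-s_j=\log s_{j+1}$, so $s_j\sim j\log j$. Since $\log u_N\sim\sqrt{2\log N}$,
$$J(u_N)\sim2\sqrt{2\log N}/\log\log N.$$

If ultimately $U(u)=u^\beta+\text{const}$ with $0<\beta<1$, then $s_{j+1}/s_j\to1/(1-\beta)$. Since $u_N\sim(\log N)^{1/\beta}$,
$$J(u_N)\sim\log\log\log N/|\log(1-\beta)|.$$

Theorems 4.4, 5.1 and 5.3 now give all the entries.

## 6 Nearly geometrically ergodic Metropolis chains

No proposal is geometrically ergodic under (A). The levels $R_j$ also determine how close one can come. Let $r$ be continuous, strictly increasing and concave on $[0,\infty)$, with $r(0)=0$ and $r(n)/\log n\to\infty$. Put
$$\Lambda(u)=-\log\bar F(u),\qquad\Lambda_j=\Lambda(R_j),\qquad\rho(\lambda)=\lambda/r^{-1}(\lambda).$$
The function $\rho$ is non-increasing. In this section, constants may also depend on $r$ and $q$.

THEOREM 6.1. *The following are equivalent.*

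*(i) For some proposal, $\|P^n(x,\cdot)-\pi\|_{\mathrm{TV}}=O(\mathrm e^{-r(n)})$ for every $x\in\mathcal X$.*

*(ii) For some proposal, this holds for all $x$ in a set of positive measure.*

*(iii) $\sum_j\rho(\Lambda_j)<\infty$.*

*Proof.* First, the convergence of $\sum_j\rho(b\Lambda_j)$ does not depend on $b>0$. Indeed, $\log|X_0|$ has a log-concave density beyond $\log R_0$, so $\Lambda(\mathrm e^s)$ is convex and increasing there. The sequence $\log R_j$ is convex, and hence so is $\Lambda_j$. Thus $\Lambda_{mj}\ge m\Lambda_j/2$ for each positive integer $m$ and all large $j$. The claim follows by monotonicity of $\rho$.

Clearly (i) implies (ii).

*(ii) implies (iii).* There are a bounded set $\Gamma$ with $\pi(\Gamma)>0$ and a constant $M$ such that $|P^n(x,\Gamma)-\pi(\Gamma)|\le M\mathrm e^{-r(n)}$ for all $x\in\Gamma$ and all $n$. Let $T\ge0$ be the hitting time of $\Gamma$ by the stationary chain, and put $a_n=\Pr[T>n]$. Decomposing $\Pr[X_n\in\Gamma]=\pi(\Gamma)$ according to the value of $T$ gives
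$$\pi(\Gamma)a_n\le M\sum_{k=0}^n\Pr[T=k]\,\mathrm e^{-r(n-k)}.$$
In particular $\sum a_n<\infty$.

Let $W_n=\min(\mathrm e^{\delta r(n)},B)$, where $0<\delta\le1/2$ and $B\ge1$. Let $M'=M\pi(\Gamma)^{-1}\sum_n\mathrm e^{-r(n)/2}$. By subadditivity of $r$,
$$\sum_nW_na_n\le M'\,\mathrm E[W_T]\le M'\Big\{1+(\mathrm e^{\delta r(1)}-1)\sum_nW_na_n\Big\}.$$
Choose $\delta$ with $M'(\mathrm e^{\delta r(1)}-1)\le1/2$ and let $B\to\infty$. We obtain $a_n\le2M'\mathrm e^{-\delta r(n)}$.

Let $g_j$ be the function attached to the level $R_j$ in the proof of Theorem 3.1, with $A=1$. By (3.1), the numbers $t_j=\mathcal E_q(g_j)/\pi(g_j^2)$ are summable. For large $j$, the function $g_j$ vanishes on $\Gamma$ and $t_j\le1/2$. Let $K$ be $P$ restricted to the complement of $\Gamma$. For even $n$, the spectral theorem and Jensen's inequality give
$$a_n\ge\langle g_j,K^ng_j\rangle\ge\pi(g_j^2)(1-t_j)^n\ge\exp(-\Lambda_j-2nt_j).$$
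Take the first even $n\ge r^{-1}(3\Lambda_j/\delta)$. Comparing the two bounds on $a_n$ yields $t_j\ge c\rho(3\Lambda_j/\delta)$ for large $j$. This proves (iii).

*(iii) implies (i).* With $v_k$ as in Lemma 4.3, the sequence $e_k=\rho(\Lambda(v_k)/2)$ is summable. Take the corresponding $q$ and $\gamma_k$. The operator $P$ is non-negative definite (compare Baxendale, 2005), because $q$ has a non-negative Fourier transform and
$$\min\{\pi(x),\pi(y)\}=\int_0^\infty\mathbf 1\{\pi(x)>t\}\mathbf 1\{\pi(y)>t\}\,\mathrm dt.$$

We use the weak Poincaré argument of Röckner and Wang (2001). For $|f|\le1$ and $f_n=P^nf$,
$$\operatorname{Var}_\pi f_n-\operatorname{Var}_\pi f_{n+1}\ge\mathcal E_q(f_n)\ge\gamma_k\{\operatorname{Var}_\pi f_n-4\bar F(v_{k+2})\}.$$
Hence $\operatorname{Var}_\pi f_n\le\mathrm e^{-\gamma_kn}+4\bar F(v_{k+2})$ for every $k$.

For large $n$, choose $k$ with $\Lambda(v_k)<2r(n)\le\Lambda(v_{k+1})$. Then $r(n)/n=\rho(r(n))\le e_k\le\gamma_k/2$. It follows that $\|P^nf-\pi(f)\|_{L^2(\pi)}\le C\mathrm e^{-r(n)}$, uniformly in $f$.

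Finally, fix $x$ and let $s<1$ be the rejection probability at $x$. The accepted part of $P(x,\cdot)$ has density at most $\|q\|_\infty/\pi(x)$ with respect to $\pi$. Conditioning on the time of the first acceptance,
$$|P^nf(x)-\pi(f)|\le2s^n+C_x\sum_{k=1}^ns^{k-1}\mathrm e^{-r(n-k)}.$$
This is $O(\mathrm e^{-r(n)})$, since $r$ is subadditive and (iii) forces $r(k)=o(k)$. □

EXAMPLE 6.2. For the lognormal tail of Example 5.4, $\Lambda_j\asymp(j\log j)^2$. So the rate $\exp(-n^p)$, with $0<p\le1$, is attainable if and only if $p<2/3$.

For the Weibull tails, $\log\log\Lambda_j\asymp j$. If $r(n)=n/(\log\log n)^p$ for large $n$, with $p>0$, then $\rho(\Lambda_j)\asymp j^{-p}$. So, for every shape $0<\beta<1$, the rate $\exp\{-n/(\log\log n)^p\}$ is attainable if and only if $p>1$.
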